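# Approximating the $H_\infty$ norm of a triangular system is as hard as matrix multiplication for algebraic computation trees

Claude

*Autonomous unpublished manuscript*

Fast methods for the $H_\infty$ norm of a large system guarantee only local optimality. We show what a global guarantee costs, even for triangular systems with one input and one output, whose poles are known and whose transfer function can be evaluated in linear time. Every randomized algebraic computation tree that approximates the norm within any prescribed factor, for all stable triangular systems of order $n$ and bandwidth $b\ge12$, has cost $\Omega(nb^{\omega-1})$, where $\omega$ is the exponent of matrix multiplication. The trees may extract polynomial roots, but their cost must be bounded independently of conditioning. No unproved hypothesis is used, and for $b=n$ the exponent is attained. The lower bound also holds for the distance to instability and for testing the stability of a single rank-one perturbation. For iterative and finite-precision algorithms we give a reduction from directed cycle detection. Under the $k$-cycle hypothesis, it shows that a plain frequency grid cannot be improved by a fixed power of $n$ on sparse triangular systems with stability margin $n^{-\theta}$, $0<\theta\le1$, and polynomially bounded resolvent.

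*Keywords:* complex stability radius; spectral value sets; algebraic complexity; border rank.

## 1. Introduction

The systems studied here have the continuous-time form

$$\dot x(t)=Ax(t)+Bw(t),\qquad z(t)=Cx(t), \tag{1.1}$$

or the discrete-time form

$$x_{k+1}=Ax_k+Bw_k,\qquad z_k=Cx_k, \tag{1.2}$$

where $A\in\mathbb C^{n\times n}$ is stable, $B\in\mathbb C^{n\times1}$ and $C\in\mathbb C^{1\times n}$. Since our subject is lower bounds, the restriction to one input, one output and no feedthrough strengthens the results.

The level-set method of Boyd & Balakrishnan (1990) and Bruinsma & Steinbuch (1990) finds the $H_\infty$ norm of such a system by solving dense eigenvalue problems. The methods of Guglielmi *et al.* (2013), Mitchell & Overton (2016) and Aliyev *et al.* (2017) are far cheaper, but they may stop at the wrong peak of the frequency response. Mitchell & Overton built their hybrid expansion–contraction algorithm around this limitation. They doubted that the spectral value set abscissa could be computed both accurately and scaleably (their Section 3.2), and they took as a standing assumption that an eigensolver never misses the rightmost eigenvalue of a rank-one perturbation of $A$ (their Assumption 3.3). Benner & Mitchell (2018) likewise note the absence of a global technique that scales better than the level-set test.

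We ask whether the expense of a global answer is intrinsic. To separate it from the expense of ordinary linear algebra, we take $A$ to be triangular. The poles are then given, and one evaluation of the transfer function takes time proportional to the number of nonzero entries. We prove two results, each in both continuous and discrete time.

* **An unconditional lower bound** (Theorems 4.1 and 4.2). For randomized algebraic computation trees, approximating the $H_\infty$ norm within any factor costs $\Omega(nb^{\omega-1})$ when $A$ has bandwidth $b\ge12$. For full triangular matrices the exponent of the problem is exactly $\omega$. Thus a global method in this model whose cost is nearly linear in the number of nonzeros would prove $\omega=2$. The same bound holds for the distance to instability, for testing whether a spectral value set is stable, and for testing one rank-one perturbation.

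* **A reduction for sparse systems** (Theorem 6.1). Trees do not describe iterations whose length grows with the conditioning. To cover these, we encode directed cycle detection in triangular systems with at most three nonzeros per row, stability margin $\eta=n^{-\theta}$, where $0<\theta\le1$, and polynomially bounded resolvent. Under the $k$-cycle hypothesis, the exponent $1+\theta$ achieved by a frequency grid is optimal for these systems.

The closest earlier work is in algebraic complexity. Baur & Strassen (1983) showed that the determinant is as hard as matrix multiplication. Lickteig (1990) and Bürgisser (2004) related the cost of decision problems to approximative complexity. Andrews (2022) proved that every nonzero polynomial in the ideal of $r\times r$ minors inherits a lower bound from multiplying matrices of order proportional to $r$. His theorem bears on exact stability tests for general dense matrices, since singular matrices lie on the boundary of the Hurwitz region. It does not address approximation factors, or triangular matrices, whose determinants are trivial. From this literature we borrow degeneration to the form $\operatorname{tr}(XYZ)$ and the truncation of Taylor series (Strassen, 1973).

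For finite-precision algorithms, Musco *et al.* (2018) reduced triangle detection to the accurate computation of sums over all singular values. Lower bounds that restrict access to the data are known for extreme eigenvalues (Braverman *et al.*, 2020) and for estimating the $H_\infty$ norm from noisy experiments (Tu *et al.*, 2019). Here the algorithm sees every entry. We know of no earlier lower bound of this kind for the $H_\infty$ norm.

Section 2 defines the tasks and the model, and Section 3 constructs the hard systems. Section 4 proves the main theorem, using a lemma on third derivatives that is established in Section 5. Section 6 treats sparse systems in finite precision.

## 2. Robust stability tasks and the model of computation

The following notation lets us treat (1.1) and (1.2) together:

$$\bigl(d(\lambda),\ \nu(\lambda),\ \mu_0\bigr):=\begin{cases}(\operatorname{Re}\lambda,\ 1,\ -1)&\text{(continuous time)},\\ (|\lambda|-1,\ \lambda/|\lambda|,\ 0)&\text{(discrete time)}.\end{cases}$$

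Thus $d$ is the signed distance to the stability boundary $\Gamma=\{d=0\}$, and $\nu$ is the outward direction. A matrix is *stable* if $d<0$ on its spectrum. The function $d$ is 1-Lipschitz, $d(\mu_0)=-1$, and wherever $\nu(\mu)$ is defined,

$$d(\mu+z)\ge d(\mu)+\operatorname{Re}\bigl(\overline{\nu(\mu)}\,z\bigr). \tag{2.1}$$

**Definition 2.1** For stable $A$, let $G(\lambda)=C(\lambda I-A)^{-1}B$. The *$H_\infty$ norm*, the *distance to instability* $\beta(A)$ and the *spectral value set* $\sigma_\varepsilon$ are given by

$$\|G\|_\infty=\sup_{d(\lambda)\ge0}|G(\lambda)|,\qquad \frac1{\beta(A)}=\sup_{d(\lambda)\ge0}\|(\lambda I-A)^{-1}\|_2,\qquad \sigma_\varepsilon=\bigcup_{|\Delta|\le\varepsilon}\sigma(A+B\Delta C).$$

The identity

$$\det(\lambda I-A-B\Delta C)=\det(\lambda I-A)\,(1-\Delta G(\lambda)) \tag{2.2}$$

shows that $\sigma_1=\sigma(A)\cup\{\lambda:|G(\lambda)|\ge1\}$. In particular, $\sigma_1$ lies in $\{d<0\}$ if and only if $\|G\|_\infty<1$.

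**Definition 2.2** Let $K\ge1$, possibly depending on $n$. Given $(A,B,C)$ with $A$ stable, we consider four tasks:

* (T1) approximate $\|G\|_\infty$ within a factor $K$;
* (T2) approximate $\beta(A)$ within a factor $K$;
* (T3) decide whether $A+BC$ is stable;
* (T4) decide whether $\sigma_1\subset\{d<0\}$.

An output $v$ approximates $v_\star$ within a factor $K$ if $v/K\le v_\star\le Kv$. Decisions are reported as $0$ or $1$.

**Definition 2.3** A *computation tree* is a finite tree that receives the real and imaginary parts of the data. Its nodes act on inputs, real constants and previously computed values, and are of four kinds.

* An *arithmetic node* performs one of $+,-,\times,\div$, at cost 1.
* A *test node* branches three ways on the sign of a value, at cost 1.
* A *root node* takes a real monic polynomial of degree $\ell$ and returns the real and imaginary parts of its distinct roots in lexicographic order, at cost $\ell^2$.
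* A *leaf* outputs a value, at cost 1.

No admissible input may cause division by zero. The cost of a tree is the largest total cost of a path. A *randomized tree* of cost $T$ is a probability distribution on finitely many trees of cost at most $T$. It solves a task if it is correct with probability at least $2/3$ on each admissible input.

Root nodes supply square roots and exact eigenvalues, so the model includes level-set methods run for a prescribed number of steps.

At the price of an absolute constant factor in cost, we assume that every tree is *guarded*, in the following sense.

1. Each divisor, and the output, is tested before it is used.
2. Before each root node, the Euclidean algorithm replaces the polynomial by its monic square-free part and computes the discriminant of that part, which is then tested. This takes $O(\ell^2)$ operations.
3. After each root node, the differences of the real parts, and of the imaginary parts, of consecutive roots are tested.

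### 2.1 *Matrix multiplication*

The *rank* of a trilinear form is the least number of products $\ell_1(X)\ell_2(Y)\ell_3(Z)$ of linear forms that sum to it. Its *border rank* $\underline R$ is the least $R$ for which it is a limit of complex forms of rank at most $R$. This agrees with the algebraic definition of border rank (Bürgisser *et al.*, 1997, Chapter 20).

Write $\langle a,b,c\rangle$ for the form $\operatorname{tr}(XYZ)$ with factors of sizes $a\times b$, $b\times c$ and $c\times a$. The exponent $\omega\in[2,3]$ is the infimum of all $\tau$ such that $n\times n$ complex matrices can be multiplied in $O(n^\tau)$ operations. A recent preprint gives $\omega\le9/4$ (OpenAI, 2026). We need the asymptotic sum inequality of Schönhage (1981).

**Lemma 2.4** If $\underline R\bigl(\bigoplus_{i=1}^J\langle a_i,b_i,c_i\rangle\bigr)\le R$ for an integer $R>J$, then $\sum_i(a_ib_ic_i)^{\omega/3}\le R$.

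## 3. Systems whose peaks encode a matrix product

The construction places a bank of narrow filters on each side of a matrix $P$. At the frequency of the $j$th filter, essentially only the entry $P_{jj}$ is transmitted.

Fix integers $r\ge2$ and $J\ge1$, and put $s=Jr$. Let $X,Y,Z$ be real block diagonal $s\times s$ matrices with blocks of order $r$. Collect their $3rs$ free entries in a vector $w$, and define

$$F(w):=\bigl((XYZ)_{jj}\bigr)_{j=1}^s .$$

Choose distinct points $\zeta_1,\dots,\zeta_s\in\Gamma$ with $|\zeta_j-\mu_0|^2\le2$. For small $t>0$ set

$$\nu_j=\nu(\zeta_j),\qquad \mu_j=\zeta_j-t^2\nu_j,\qquad c_j=t^3\nu_j^2(\zeta_j-\mu_0)^2,\qquad \Lambda=\operatorname{diag}(\mu_1,\dots,\mu_s).$$

For $x\in\mathbb R^s$, let

$$\hat X=\begin{bmatrix}X&I\end{bmatrix},\qquad \hat Y=\begin{bmatrix}-Y&0\\0&\operatorname{diag}(x)\end{bmatrix},\qquad \hat Z=\begin{bmatrix}Z\\I\end{bmatrix},$$

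and, with $\mathbf 1$ the vector of ones,

$$A=\begin{bmatrix}\Lambda&0&0&0\\ \hat Z&\mu_0I&0&0\\ 0&\hat Y&\mu_0I&0\\ 0&0&\hat X&\Lambda\end{bmatrix},\qquad B=\begin{bmatrix}\mathbf 1\\0\\0\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&0&0&c^{\mathsf T}\end{bmatrix}. \tag{3.1}$$

The matrix $A$ is stable. After a fixed reordering of the states, it is a direct sum of $J$ lower triangular matrices of order $6r$. We may append decoupled states with eigenvalue $\mu_0$ to reach any order $n\ge6s$.

For $\xi=(y,w)$ with $y\in\mathbb R^s$, let $\Sigma(t,\xi)$ denote this system with

$$x=F(w)+ty. \tag{3.2}$$

An algorithm is given $x$ and $w$. It is not given $y$.

**Lemma 3.1** As $t\to0$, uniformly for $\xi$ in any bounded set,

$$\|G\|_\infty\to\max_j|y_j|,\qquad \frac{t^3}{\beta(A)}\to\max_j\frac{|y_j|}{|\zeta_j-\mu_0|^2}. \tag{3.3}$$

For all sufficiently small $t$, again uniformly, $A+BC$ is stable if $\max_j|y_j|\le\frac12$ and unstable if some $y_j\ge4$.

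*Proof.* Let $d(\lambda)\ge0$. Then $|\lambda-\mu_0|\ge1$ and $|\lambda-\mu_j|\ge t^2$ for $j\ge1$. Since the $\zeta_j$ are distinct, all but at most one of the distances $|\lambda-\mu_j|$ exceed a fixed positive constant. Hence the functions

$$\psi_j(\lambda)=\frac{t^2\nu_j}{\lambda-\mu_j}$$

satisfy $|\psi_j|\le1$ and $\psi_j(\zeta_j)=1$, and at each $\lambda$ all but at most one of them are $O(t^2)$.

Every block of $(\lambda I-A)^{-1}$ other than the $(4,1)$ block contains at most one factor $(\lambda I-\Lambda)^{-1}$, and so is $O(t^{-2})$. The remaining block is

$$R_{41}=(\lambda-\mu_0)^{-2}(\lambda I-\Lambda)^{-1}P(\lambda I-\Lambda)^{-1},\qquad P=\operatorname{diag}(x)-XYZ .$$

Its off-diagonal entries are also $O(t^{-2})$, and $P_{jj}=ty_j$ by (3.2). Moreover,

$$(\lambda-\mu_0)^{-2}=(\zeta_j-\mu_0)^{-2}+O(|\lambda-\zeta_j|),\qquad |\psi_j|^2\,|\lambda-\zeta_j|\le2t^2 .$$

Therefore

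$$t^3R_{41}=\operatorname{diag}\Bigl(\frac{y_j\psi_j^2}{\nu_j^2(\zeta_j-\mu_0)^2}\Bigr)+O(t),\qquad G=\sum_jy_j\psi_j^2+O(t).$$

This proves (3.3), and the stability assertion follows from (2.2).

Now let $y_j\ge4$, and write $\lambda=\mu_j+t^2\nu_jz$. On the disc $|z-\sqrt{y_j}|\le\frac12$ we have $d(\lambda)>0$ by (2.1), and $G-1=y_j/z^2-1+O(t)$. Rouché's theorem gives a solution of $G=1$ in this disc. By (2.2), it is an eigenvalue of $A+BC$. □

**Key Observation 3.2** Take parameters in a bounded set, with $y\in[\frac14,\frac12]^s$ for one system and some $y_j\ge8K^2$ for another. For small $t$, the true values in (T1), and in (T2), differ by a factor greater than $4K^2$. The answers to (T3), and to (T4), are opposite. Hence two outputs that are equal, or whose ratio lies in $[\frac12,2]$, cannot both be correct.

## 4. The cost of a global answer

We say that a lower triangular matrix has *bandwidth* $b$ if its $(i,j)$ entry vanishes whenever $i-j\ge b$.

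**Theorem 4.1** There is an absolute constant $c>0$ with the following property, in both continuous and discrete time. Let $12\le b\le n$ and $K\ge1$. Suppose that a randomized computation tree solves one of (T1)–(T4) for all $(A,B,C)$ with $A$ stable and lower triangular, of order $n$ and bandwidth $b$. Then its cost is at least $c\,nb^{\omega-1}$.

For $b=n$ the bound is $cn^\omega$. The next result, which combines standard tools, shows that this exponent is attained.

**Theorem 4.2** For every $\delta>0$, deterministic computation trees of cost $O(n^{\omega+\delta})$ compute $\|G\|_\infty$ exactly and solve (T3) and (T4), for all stable single-input single-output systems of order $n$.

*Proof.* Characteristic polynomials can be computed in $O(n^{\omega+\delta})$ arithmetic operations and tests (Keller-Gehrig, 1985). Compute $\chi$ for $A$ and $\tilde\chi$ for $A+BC$. A root node, applied to the product of $\tilde\chi$ and its coefficientwise conjugate, settles (T3).

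By (2.2), $G=1-\tilde\chi/\chi$. Parametrize $\Gamma$ by $\lambda=\mathrm i\tau$ or $\lambda=(1+\mathrm i\tau)/(1-\mathrm i\tau)$. Then $|G|^2$ is a real rational function of $\tau$ of degree at most $2n$, whose coefficients are found in $O(n^2)$ operations. If it is not constant, one root node finds its critical points. Comparing its values at the real critical points and at infinity, and taking a square root, gives $\|G\|_\infty$ at a further cost of $O(n^2)$. □

The proof of Theorem 4.1 has two parts. We first show that the tests made by a correct tree must respond to many of the hidden quantities $y_j$. We then extract a matrix multiplication scheme from the third derivatives of those tests.

### 4.1 *Following a tree as the damping vanishes*

Let $\mathcal K$ be a compact convex set of parameters $\xi$. A *Puiseux function on $\mathcal K$* has the form

$$f(t,\xi)=t^{-a}\tilde f(t^{1/Q},\xi),$$

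where $a,Q$ are positive integers and $\tilde f$ is real analytic near $\{0\}\times\mathcal K$. We identify functions that agree for all small $t>0$ and all $\xi$ near $\mathcal K$. These functions form a ring.

A nonzero Puiseux function can be written as $t^{e}\hat f(t^{1/Q},\xi)$, with $e$ rational, $\hat f$ analytic and $h=\hat f(0,\cdot)$ not identically zero. We call $h$ its *leading coefficient*. By the identity theorem, restriction to a nonempty compact convex subset of $\mathcal K$ preserves nonvanishing of $f$, the exponent $e$ and the leading coefficient.

We call $f$ *regular on $\mathcal K$* if $f=0$ or if $h$ has no zero in $\mathcal K$. A regular function has constant sign for small $t$ and $\xi$ near $\mathcal K$. If it is nonzero, its reciprocal is again a Puiseux function.

**Lemma 4.3** Suppose that a monic polynomial has Puiseux coefficients on $\mathcal K$ and that its discriminant is nonzero and regular on $\mathcal K$. Then its roots can be labelled so that their real and imaginary parts are Puiseux functions on $\mathcal K$.

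*Proof.* Put $\tau=t^{1/Q}$ for a common $Q$. The coefficients extend holomorphically to $\{0<|\tau|<\delta\}\times W$, where $W$ is a convex complex neighbourhood of $\mathcal K$. After shrinking $\delta$ and $W$, they are bounded by a power of $1/|\tau|$, and the discriminant has no zero.

The roots then form an $\ell$-sheeted covering of a space with fundamental group $\mathbb Z$, where $\ell$ is the degree. They become single-valued holomorphic functions after the substitution $\tau=\tau_1^{\ell!}$. Each is bounded by a power of $1/|\tau_1|$, so its product with a power of $\tau_1$ extends holomorphically across $\tau_1=0$. Now restrict to real arguments. □

**Lemma 4.4** Given finitely many guarded trees, there is a closed ball $\mathcal K\subset(\frac14,\frac12)^s\times\mathbb R^{3rs}$ of positive radius such that the following hold for each tree.

1. For small $t$ and $\xi$ near $\mathcal K$, all inputs $\Sigma(t,\xi)$ follow the same path.
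2. All values on this path are Puiseux functions on $\mathcal K$, and the tested ones are regular.
3. If $h$ is the leading coefficient of a nonzero tested value, then each $\partial h/\partial y_j$ either vanishes identically or has no zero in $\mathcal K$.

*Proof.* The input coordinates are polynomials in $(t,\xi)$. Start with any ball and descend the first tree. A nonzero analytic function has no zero on some smaller ball. So at each test we can shrink the ball to obtain (2) and (3) for the tested value, which also fixes the branch.

Arithmetic nodes produce Puiseux functions, because divisors have already been tested. At a root node the discriminant has been tested, so Lemma 4.3 applies. We then shrink the ball until all differences of real and imaginary parts of the roots are regular, which fixes their order.

These properties survive further shrinking, so the remaining trees can be treated in turn. □

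Let $\xi_0=(y_0,w_0)$ be the centre of $\mathcal K$. We say that a tree *watches* the index $j$ if $\partial h/\partial y_j(\xi_0)\ne0$ for the leading coefficient $h$ of some nonzero tested value on its path.

**Lemma 4.5** Suppose that one of these trees does not watch $j$, and let $\xi_1$ differ from $\xi_0$ only in the coordinate $y_j$, by any amount. For small $t$, the inputs $\Sigma(t,\xi_0)$ and $\Sigma(t,\xi_1)$ follow the same path. Their outputs are either both zero or have ratio tending to 1 as $t\to0$.

*Proof.* Let $\mathcal L$ be the segment from $\xi_0$ to $\xi_1$. We show by induction along the path that it is followed for small $t$ and $\xi$ near $\mathcal L$, that its values are Puiseux functions on $\mathcal L$, and that its tested values are regular there.

Consider a tested value that is a Puiseux function on $\mathcal L$. If it vanishes near $\xi_0$, then it is zero by the identity theorem. Otherwise its leading coefficient satisfies $h(\xi_0)\ne0$. By Lemma 4.4(3), $\partial h/\partial y_j$ vanishes near $\xi_0$, and hence near $\mathcal L$. Thus $h$ is a nonzero constant on $\mathcal L$. In both cases the value is regular on $\mathcal L$, and the test has the same outcome as at $\xi_0$.

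In particular, divisors and discriminants are regular on $\mathcal L$. Arithmetic nodes therefore produce Puiseux functions on $\mathcal L$. At a root node, apply Lemma 4.3 and label the roots in the order they have at $\xi_0$. The differences of consecutive roots are tested, so the preceding paragraph shows that the signs of their real and imaginary parts do not change along $\mathcal L$. This labelling is therefore the one returned throughout $\mathcal L$.

Finally, the output is tested. So it is zero, or its leading coefficient has the same nonzero value at $\xi_0$ and $\xi_1$. □

### 4.2 *Proof of Theorem 4.1*

Take $r=\lfloor b/6\rfloor$ and $J=\lfloor n/(6r)\rfloor$, so that $r\ge b/12$ and $s\ge n/12$. The systems (3.1), reordered and padded to order $n$, are admissible. Let $T$ be the cost of the randomized tree after guarding, and apply Lemma 4.4 to the trees in its support.

*Some tree watches many indices.* Fix $j$, and obtain $\xi_1$ from $\xi_0$ by setting $y_j=8K^2$. Take $t$ small. By Lemma 4.5 and Key Observation 3.2, each tree that does not watch $j$ errs on at least one of $\Sigma(t,\xi_0)$ and $\Sigma(t,\xi_1)$. Such trees have total probability at most $\frac23$. Averaging over $j$, we find one tree whose set $S$ of watched indices satisfies $|S|\ge s/3$.

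*The cost is at least $rs/6$.* Fill the blocks of $X$ and $Z$ with ones, and take $Y=0$ and $x=\frac t2\mathbf 1$, so that $y=\frac12\mathbf 1$. Changing any one of the $rs$ free entries of $Y$ to $-8K^2t$, while keeping $x$ fixed, makes $y_j=\frac12+8K^2$ throughout that block. A tree that does not read this entry gives the same output on both inputs. By Key Observation 3.2, each such entry is therefore read with probability at least $\frac13$ on the first input. A path reads at most $2T$ inputs, so $rs\le6T$.

*Conclusion.* Lemma 5.2 below gives an absolute constant $c_1$, which we take to be a positive integer, such that

$$\underline R\Bigl(\sum_{j\in S}F_j\Bigr)\le c_1(T+rs).$$

If $S$ contains $s_i$ indices from block $i$, this form is the direct sum of the forms $\langle s_i,r,r\rangle$ with $s_i>0$. There are at most $J<rs$ summands. Since $s_i\le r$ and $\omega\le3$, Lemma 2.4 yields

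$$7c_1T\ \ge\ c_1(T+rs)\ \ge\ r^\omega\sum_i\Bigl(\frac{s_i}r\Bigr)^{\omega/3}\ \ge\ r^{\omega-1}|S|\ \ge\ \frac n{36}\Bigl(\frac b{12}\Bigr)^{\omega-1}.\qquad\square$$

**Remark 4.6** Local optimization is cheap on the same systems. After mapping $\Gamma$ to a circle, a three-point bracketing search encloses a local maximizer of $|G|$ in an arc of length $\delta$ with $O(\log(1/\delta))$ evaluations, each costing $O(nb)$. If $\omega>2$, any global guarantee thus costs more by a power of $b$. If $\omega=2$, Theorem 4.1 gives only the size of the input.

## 5. Third derivatives of a computation

For a function $f$ analytic near $u=0$, let $f^{[i]}$ be the homogeneous part of degree $i$ of its Taylor series. The first lemma is the truncation argument of Strassen (1973), extended to root nodes.

**Lemma 5.1** Suppose that the inputs of a guarded tree of cost $T$ are polynomials in $u$, computable with $M$ multiplications and any number of affine operations. Suppose also that they follow one path for all $u$ near $0$. If $\Phi$ is a linear combination of the values on that path, then $\Phi^{[3]}$ is a sum of $M+O(T)$ products of three linear forms, with an absolute implied constant.

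*Proof.* Work modulo terms of degree four in $u$, and count affine operations as free. A reciprocal $1/v$ agrees with a cubic polynomial in $v-v(0)$, so a division can be replaced by $O(1)$ multiplications.

Next consider a simple root $z_0+\delta(u)$ of a polynomial $p$ at a root node, with $\delta(0)=0$. The quantities $a_i=p^{(i)}(z_0)/i!$ are affine in the coefficients of $p$, and

$$a_0+a_1\delta+a_2\delta^2+a_3\delta^3=O(|u|^4),\qquad a_1(0)\ne0 .$$

By the implicit function theorem, $\delta$ agrees through degree three with a cubic polynomial in $a_0,\dots,a_3$. So each root also needs only $O(1)$ real multiplications.

We are left with a computation having $M+O(T)$ multiplications $f_ag_a$. Put $q_a=f_a^{[1]}g_a^{[1]}$. We have

$$\begin{aligned}(fg)^{[2]}&=f^{[0]}g^{[2]}+f^{[2]}g^{[0]}+f^{[1]}g^{[1]},\\ (fg)^{[3]}&=f^{[0]}g^{[3]}+f^{[3]}g^{[0]}+f^{[1]}g^{[2]}+f^{[2]}g^{[1]}.\end{aligned}$$

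By induction, the quadratic part of every value lies in the span of the $q_a$, and its cubic part has the form $\sum_aq_a\ell_a$ with linear forms $\ell_a$. □

**Lemma 5.2** In the setting of Lemma 4.4, if a tree of cost $T$ watches exactly the indices in $S$, then $\underline R\bigl(\sum_{j\in S}F_j\bigr)=O(T+rs)$, with an absolute implied constant.

*Proof.* Write the nonzero tested values on the path as $f_i=t^{e_i}\hat f_i(t^{1/Q},\xi)$, with leading coefficients $h_i$. Choose real numbers $\gamma_i$ so that $H=\sum_i\gamma_ih_i$ satisfies

$$H_j:=\frac{\partial H}{\partial y_j}(\xi_0)\ne0\quad\text{for every }j\in S .$$

This only requires avoiding finitely many hyperplanes. For $j\notin S$ we have $H_j=0$.

Let $u=(X_1,Y_1,Z_1)$ be new variables of the same shape as $w_0=(X_0,Y_0,Z_0)$. For a small fixed $\varepsilon>0$, give the tree the input $\Sigma(t,(y,w))$ with

$$t=\varepsilon^3,\qquad w=w_0+\varepsilon u,\qquad y=y_0-F(u).$$

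By (3.2),

$$x=F(w_0+\varepsilon u)-\varepsilon^3F(u)+\varepsilon^3y_0 .$$

The cubic terms in $u$ cancel. The quadratic part of $x_j$ is

$$\varepsilon^2\bigl((X_0Y_1)Z_1+(X_1Y_0)Z_1+X_1(Y_1Z_0)\bigr)_{jj}.$$

The matrices in the inner parentheses are linear in $u$, so this takes $3r$ multiplications for each $j$. All other input coordinates are affine in $u$. Thus the whole input is computed with $3rs$ multiplications.

For $u$ near $0$, it follows the path of Lemma 4.4. Consider the following linear combination of values on that path:

$$\Phi_\varepsilon(u)=\sum_i\gamma_i\varepsilon^{-3e_i}f_i=\sum_i\gamma_i\hat f_i\bigl(\varepsilon^{3/Q},\,y_0-F(u),\,w_0+\varepsilon u\bigr).$$

By Lemma 5.1, $\Phi_\varepsilon^{[3]}$ is a sum of $O(T+rs)$ products of three linear forms. The part of each product that is trilinear in $(X_1,Y_1,Z_1)$ has rank at most six. So the trilinear part of $\Phi_\varepsilon^{[3]}$ has rank $O(T+rs)$, independently of $\varepsilon$.

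Since the $\hat f_i$ are analytic, the Taylor coefficients of $\Phi_\varepsilon$ converge as $\varepsilon\to0$ to those of $H(y_0-F(u),w_0)$. Since $F$ is homogeneous of degree three, this gives

$$\Phi_\varepsilon^{[3]}\longrightarrow-\sum_{j\in S}H_jF_j(u).$$

The limit is trilinear, so its border rank is $O(T+rs)$. Rescaling the rows of $X_1$ removes the nonzero factors $-H_j$. □

## 6. Sparse systems and iterative methods

The damping in Section 3 tends to zero, so Theorem 4.1 says nothing about an algorithm whose running time contains the logarithm of a condition number. We now allow arbitrary randomized algorithms on a random access machine with $O(\log n)$-bit words.

Let $\mathcal S(n,\eta,\kappa)$ be the class of systems with $B=e_1$ and $C=e_n^{\mathsf T}$ such that:

* $A$ is lower triangular, with at most three nonzeros in each row and column;
* the entries of $A$ have modulus at most 1, and their real and imaginary parts are dyadic with $O(\log n)$ bits;
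* whenever $d(\lambda)\ge-\eta$, the matrix $\lambda I-A$ is invertible and $\|(\lambda I-A)^{-1}\|_2\le\kappa$.

A directed graph is *$k$-layered* if its vertices are partitioned into $V_0,\dots,V_{k-1}$ and every arc leads from some $V_i$ to $V_{i+1\bmod k}$.

**Theorem 6.1** Fix $k\ge3$, $\theta\in(0,1]$ and $a>0$. There is a constant $a'\ge a$ such that the following holds, in both continuous and discrete time. Let a $k$-layered graph have $m$ arcs and no isolated vertices, with $m$ sufficiently large. Put $n=\lceil m\log_2^2m\rceil$, and let $\eta$ be the power of two in $[n^{-\theta},2n^{-\theta})$. One can construct a number $\beta_0$ and $O(n^{1-\theta})$ systems in $\mathcal S(n,\eta,n^{a'})$, each in time $n^{1+o(1)}$, with these properties.

1. If the graph has no $k$-cycle, then every system has $\|G\|_\infty\le n^{-a}$, $\beta(A)\ge n^a\beta_0$ and $\sigma_1\subset\{d<-\eta\}$.
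2. If it has a $k$-cycle, then some system has $\|G\|_\infty\ge n^a$ and $\beta(A)\le n^{-a}\beta_0$, and its matrix $A+BC$ has an eigenvalue with $d\ge\eta$.

*Proof.* *The network.* Let $h=\lceil\log_2 2m\rceil$ and $L=(2k+2)h+3$. Choose an even integer $q=O(\log n)$ with

$$q\ge10L,\qquad 2^{q/2}\ge2n^{a+2}4^L, \tag{6.1}$$

and set $\beta_0=2^{-5q/2}$.

Redirect the arcs entering each $v\in V_0$ to a new copy $v'$. Replace the arcs leaving each vertex by an outward binary tree with one leaf per arc, all leaves at depth $h$. Replace entering arcs by inward trees in the same way, and identify the two leaves belonging to each arc. The result is acyclic, has $O(mh)$ nodes, and has in-degrees and out-degrees at most two. Paths from $v$ to $v'$ correspond to $k$-cycles through $v$.

Split $V_0$ into $O(n^{1-\theta})$ batches of at most $1/(1024\eta)$ vertices. For one batch $v_1,\dots,v_s$, add an input node that is the root of an outward binary tree with $s$ leaves at depth $h$. Add an output node that is the root of a similar inward tree. Join input leaf $j$ to $v_j$, and $v_j'$ to output leaf $j$, each through a chain of $q$ new *filter nodes of type $j$*. Call all other nodes *plain*, and add isolated plain nodes until there are $n$ nodes.

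Every path contains at most $L$ plain nodes, and every input–output path contains exactly $L$. Only plain nodes branch, so at most $2^L$ paths join any two nodes. If $P_{lj}$ counts the paths from $v_j$ to $v_l'$, then $\sum_{l,j}P_{lj}\le2^L$.

*The system.* Put $\tau_j=1024\eta j-\frac12\in[-\frac12,\frac12]$. Choose a dyadic $\mu_j$ within $\eta/2$ of $\mathrm i\tau_j-9.5\eta$ in continuous time, or of $(1-9.5\eta)e^{\mathrm i\tau_j}$ in discrete time. Then

$$-10\eta\le d(\mu_j)\le-9\eta,\qquad |\mu_j-\mu_l|\ge512\eta\quad(j\ne l).$$

Order the nodes topologically, with the input first and the output last. Set $A_{vv}=\mu_0$ at plain nodes and $A_{vv}=\mu_j$ at filter nodes of type $j$. For an arc $u\to v$, set $A_{vu}=\gamma:=32\eta$ if $v$ is a filter node, and $A_{vu}=1$ otherwise.

The $(v,u)$ entry of $(\lambda I-A)^{-1}$ is a sum over paths from $u$ to $v$. Each path contributes the product of its arc weights, divided by the product of $\lambda-A_{ww}$ over its nodes $w$. In particular,

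$$G(\lambda)=(\lambda-\mu_0)^{-L}\sum_{l,j}P_{lj}\varphi_l(\lambda)\varphi_j(\lambda),\qquad \varphi_j(\lambda)=\Bigl(\frac\gamma{\lambda-\mu_j}\Bigr)^q. \tag{6.2}$$

Let $d(\lambda)\ge-\eta$. Then $|\lambda-\mu_0|\ge\frac12$. Every ratio $\gamma/|\lambda-\mu_j|$ with $j\ge1$ is at most $4$, and all but at most one are at most $\frac18$. A path meets at most two chains. If it starts inside a chain, it has one extra factor $\gamma^{-1}\le n$. Bounding the 2-norm by $n$ times the largest entry gives

$$\|(\lambda I-A)^{-1}\|_2\le n^24^L16^q\le n^{a'}$$

for a suitable constant $a'$.

*No cycle.* Now every $P_{jj}$ is zero, so two chains met by the same path have different types. For $d(\lambda)\ge-\eta$, the preceding estimates and (6.1) give

$$|G(\lambda)|\le4^L2^{-q}\le\tfrac12n^{-a},\qquad \|(\lambda I-A)^{-1}\|_2\le n^24^L4^q\le n^{-a}\beta_0^{-1}.$$

This proves (1).

*A cycle.* Some batch has $P_{jj}\ge1$. On the disc $U=\{|\lambda-\mu_j|\le64\eta\}$, the quotients $\varphi_l/\varphi_j$ with $l\ne j$ are analytic and bounded by $7^{-q}$. Hence (6.2) becomes

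$$G=\varphi_j^2H,\qquad H=(\lambda-\mu_0)^{-L}(P_{jj}+E),\qquad |E|\le2^L7^{-q}\le\tfrac12,$$

with $E$ analytic on $U$. On this disc, $\lambda-\mu_0$ has positive real part and modulus in $[\frac12,2]$.

The point $\lambda'=\mu_j+11\eta\,\nu(\mu_j)$ has $d(\lambda')>0$, so

$$\frac1{\beta(A)}\ge\|G\|_\infty\ge|G(\lambda')|\ge\Bigl(\frac{32}{11}\Bigr)^{2q}2^{-L-1}\ge2^{3q-L-1}\ge n^a\beta_0^{-1}.$$

It remains to find the eigenvalue. Principal logarithms of the two factors define an analytic $\log H$ on $U$, with $|\log H|\le2L+(L+2)\le4L$. By (6.1), the function $\rho=\exp\bigl((\log H)/(2q)\bigr)$ satisfies $|\rho-1|\le\frac14$. Choose a $2q$th root of unity $\zeta$ with $|\zeta-\nu(\mu_j)|\le\frac14$.

The continuous map $\lambda\mapsto\mu_j+\gamma\zeta\rho(\lambda)$ sends $U$ into itself, and so has a fixed point $\lambda_\star$. There, $G(\lambda_\star)=(\zeta\rho)^{-2q}\rho^{2q}=1$. By (2.2), $\lambda_\star$ is an eigenvalue of $A+BC$, and (2.1) gives $d(\lambda_\star)\ge-10\eta+\gamma/2\ge\eta$. □

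### 6.1 *Conditional optimality of a frequency grid*

**Corollary 6.2** Let $0<c\le\theta\le1$ and $a>0$. Suppose that, for every fixed $a'$ and $\kappa=n^{a'}$, one of the following can be done on $\mathcal S(n,n^{-\theta},\kappa)$ in time $O(n^{1+\theta-c})$, with success probability at least $\frac23$:

1. approximating $\max(\|G\|_\infty,1/\kappa)$, or $\beta(A)$, within a factor $n^a$;
2. computing the maximum of $d$ over $\sigma(A+BC)$, or over $\sigma_1$, with absolute error at most $\frac12n^{-\theta}$.

Then, for every fixed $k\ge3$, directed $k$-cycles in graphs with $m$ arcs can be detected in randomized time $m^{2-c+o(1)}$.

*Proof.* Use colour-coding (Alon *et al.*, 1995): assign each vertex a random layer, and retain only arcs leading to the next layer. A given $k$-cycle survives with probability at least $k^{-k}$, so a constant number of trials suffices. Delete isolated vertices and apply Theorem 6.1 with $a+1$ in place of $a$. Run the assumed algorithm $O(\log n)$ times on each system and take medians. This distinguishes cases (1) and (2) of the theorem in total time $n^{1-\theta}\,n^{1+\theta-c+o(1)}=m^{2-c+o(1)}$. □

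The *$k$-cycle hypothesis* (see Ancona *et al.*, 2019) asserts that no exponent smaller than 2 works for all $k$. Under it, none of the algorithms in Corollary 6.2 exists. Several related hypotheses were recently refuted (Alman & Vassilevska Williams, 2026; Fischer, 2026). We know of no refutation of this one, and Corollary 6.2 is valid whatever its status.

The exponent $1+\theta$ is attained by sampling.

**Lemma 6.3** Let $0<\eta<1$ and $\kappa\ge3$. On $\mathcal S(n,\eta,\kappa)$, the number $M=\max(\|G\|_\infty,1/\kappa)$ can be approximated within a factor 2 from $O(\eta^{-1}\log\kappa)$ values of $G$ at predetermined points of $\Gamma$.

*Proof.* In discrete time, put $\delta=\eta/(2\log\kappa)$. The three-circles theorem gives $|G(z)|\le M(\kappa/M)^{\delta/\eta}\le eM$ for $|z|\ge1-\delta$. Cauchy's estimate then gives $|G'|\le eM/\delta$ on $\Gamma$. The largest sampled modulus $v$ on a grid of spacing at most $\delta/e$ therefore satisfies $\|G\|_\infty-M/2\le v\le\|G\|_\infty$. So $\max(v,1/\kappa)\in[M/2,M]$.

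In continuous time, substitute $z=(1+\lambda)/(1-\lambda)$. Since $1-|z|^2=-4\operatorname{Re}\lambda/|1-\lambda|^2$, the condition $|z|\ge1-\eta/13$ forces $\operatorname{Re}\lambda\ge-\eta$ or $|\lambda|\ge4$. In both cases $G$ is analytic and $|G|\le\kappa$, because $\|A\|_2\le3$. Apply the discrete-time argument with $\eta/13$ in place of $\eta$. □

Each sample is one triangular solve with $O(n)$ operations. When $\kappa$ and $1/\eta$ are polynomial in $n$, precision of $O(\log n)$ bits suffices, since the error in a solve is at most $\kappa$ times its residual.

## 7. Conclusion

For algebraic computation trees, approximating the $H_\infty$ norm of a single-input single-output system has the same exponent as matrix multiplication. This remains true when a Schur form is supplied, randomization is allowed and any prescribed approximation factor is accepted. For finite-precision algorithms on sparse triangular systems with polynomially bounded resolvent, improving on a frequency grid by a fixed power of $n$ would refute the $k$-cycle hypothesis.

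Both lower bounds also apply to a single rank-one perturbation. In the worst case, and in these two senses, the reliable eigensolver assumed by spectral-value-set methods is therefore subject to the same obstructions as the global problem. The results do not exclude fast global methods for classes with further structure, and we leave open whether a bound in terms of $\omega$ holds for polynomially conditioned systems.
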